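# Empirical continuity equations: minimax rates and root-$n$ inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vector field transports probability densities according to the continuity equation. We ask how accurately the solution can be recovered when the field is observed with noise at $n$ random locations. For fields of Hölder smoothness $s>1$ in dimension $d\ge2$, we prove that the minimax risk, uniformly in time and in a negative Sobolev norm, is $n^{-\lambda+o(1)}$ with

$$\lambda=\min\Big\{\frac12,\ \frac{4s-2}{4s+d-1},\ \frac{s(2s-1)}{2s+d-1}\Big\}.$$

All three phases occur in every dimension. The parametric rate is impossible for $s<(d+3)/4$. For $s>(d+3)/4$, a fixed linear combination of plug-in solutions is root-$n$ consistent and asymptotically Gaussian, and the multiplier bootstrap gives asymptotically exact confidence regions for the true, unsmoothed solution. This holds even though the estimated field has no tight limit and its Jacobian may diverge. The same procedure gives root-$n$ inference for the true heat flow of a noisy diffusion tensor.

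**Keywords and phrases:** Bootstrap, continuity equation, heat flow, integral curve, minimax rate, tractography, Young integral.

## 1. Introduction

Given a vector field $v$, the evolution equation $\dot\gamma=v(\gamma)$ moves a single point. If the starting point is drawn from a density $\rho_0$, its law at time $t$ obeys an evolution equation on an infinite-dimensional state space, the *continuity equation*

$$\partial_t\rho_t=-\nabla\cdot(\rho_t v). \tag{1.1}$$

We call its solution the *ensemble flow* of $v$. It is often the object of scientific interest. In tractography one seeds a whole region of the brain and asks what share of the fibers arrives in another region. In oceanography one follows a patch of tracer. In both cases $v$ has to be estimated.

Wei and Panaretos (2018) introduced a framework for such *empirical evolution equations* in general state spaces. They showed that a tight weak limit for the estimated field passes to the solution, together with the validity of the bootstrap. Kernel estimators with vanishing bandwidth have no such limit. For these, they judged a valid bootstrap unlikely, and adopted a scale-space view in which the target is the solution of a smoothed equation. This leaves open how much can be learned about the true solution, and whether its uncertainty can be quantified.

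For individual integral curves there are now good answers. Koltchinskii, Sakhanenko and Cai (2007) obtained a Gaussian limit at rate $n^{-2/(d+3)}$ for twice differentiable fields, and Sakhanenko (2011) established minimax bounds. Arias-Castro and Qiao (2026) give plug-in and smoothed bootstrap bands for a gradient line. Chang, Hu and Mostajeran (2026) treat manifolds, and reach the parametric rate when measurements can be steered toward the curve. Oh and Sakhanenko (2026) derive joint limits for a fixed family of curves. These works concern finitely many curves, and their limit theorems use a consistent estimate of the Jacobian of the field. To our knowledge, neither the optimal rate nor a method of inference for the true solution is available for (1.1).

We determine the minimax exponent of the ensemble flow for every smoothness $s>1$ and dimension $d\ge2$ (Section 2). Smooth integral functionals have a single elbow, at $s=d/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). The ensemble flow has two, and its parametric phase begins at $s=(d+3)/4$. Everywhere above this threshold we construct a root-$n$ estimator that needs only a solver for (1.1), and we prove that it can be bootstrapped (Section 3). Thus, apart from the boundary value of $s$, the scale-space view can be dispensed with whenever root-$n$ estimation is possible at all. We then apply the results to tractography and to the heat flow studied by Wei and Panaretos (Section 4).

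Our main tool is a bound on all derivatives of the solution map, in a norm that averages perturbations along trajectories (Appendix A). It builds on the inequality of Young (1936), in the nonlinear form used by Catellier and Gubinelli (2016). The statistical devices also have precedents. Taylor expansion around a pilot with truncated U-statistics follows Kerkyacharian and Picard (1996) and Tchetgen et al. (2008); see Chang and Kuchibhotla (2026) for Banach spaces. Extrapolation in the sample size is the generalized jackknife (Schucany, Gray and Owen, 1971; Jiao and Han, 2020; Koltchinskii, 2022). Moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999). The theorems are proved in Appendix B.

## 2. Minimax theory for the ensemble flow

### 2.1. Notation

We work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge2$, which also accommodates fields supported inside a box. Let $C^s$ be the space of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Fix $s>1$, $M\ge2$, $T>0$ and a known probability density $\rho_0\in C^\infty(\mathbb T)$. The true field $v_0$ belongs to

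$$\mathcal V_s=\{v:\ \|v\|_{C^s}\le M,\ \ |v|\ge 1/M\text{ on }\operatorname{supp}\rho_0\}.$$

The second condition excludes stagnation points in the seed region. Closed orbits are allowed.

Write $\Phi^v_t$ for the flow of $v$, and $\rho^v_t$ for the image of $\rho_0$ under $\Phi_t^v$. The state space is the Sobolev space $\mathcal X=H^{-q}(\mathbb T)$ for any fixed $q\ge2s+d$, and

$$\|\rho\|_*=\sup_{0\le t\le T}\|\rho_t\|_{\mathcal X}=\sup_{0\le t\le T}\ \sup_{\|\varphi\|_{H^q}\le1}|\langle\rho_t,\varphi\rangle|.$$

We observe independent copies $Z_i=(X_i,V_i)$, $i\le n$, of $Z=(X,V)$, where $V=v_0(X)+\epsilon$. Their law is $P$ and their empirical measure is $\mathbb P_n$.

**Assumption A1.** $E(\epsilon\mid X)=0$, and $E(|\epsilon|^r\mid X)\le C_r$ for every $r$.

Let $L$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil2s\rceil$. We index smoothing by the frequency $k$, the inverse of the bandwidth. Thus $L_k(x)=k^dL(kx)$, and we put $v_k=L_k*v_0$ for $k\ge1$.

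### 2.2. The minimax exponent

Define

$$\lambda(s,d)=\min\Big\{\frac12,\ \frac{4s-2}{4s+d-1},\ \frac{s(2s-1)}{2s+d-1}\Big\}.$$

**Theorem 1.** *Let $X$ be uniform on $\mathbb T$, and let $\epsilon$ be standard Gaussian and independent of $X$. For every $s>1$ and $d\ge2$,*

$$\inf_{\hat\rho}\ \sup_{v_0\in\mathcal V_s}E\|\hat\rho-\rho^{v_0}\|_*=n^{-\lambda(s,d)+o(1)},$$

*where the infimum is over all estimators. The upper bound holds for all errors satisfying A1. The lower bound already holds for one scalar $\langle\rho_t^{v_0},\varphi\rangle$, with $t$ and $\varphi\in C^\infty$ independent of $n$.*

Let $s_*$ be the positive root of $4s^2+(d-5)s-2(d-1)=0$. It satisfies $1<s_*<\min\{2,(d+3)/4\}$. The theorem describes three phases:

1. For $s\ge(d+3)/4$, the exponent is $1/2$.
2. For $s_*\le s\le(d+3)/4$, it is $(4s-2)/(4s+d-1)$.
3. For $1<s\le s_*$, it is $s(2s-1)/(2s+d-1)$.

Both slow phases come from one mechanism. Suppose a stream passes through two gates, each of which pushes particles sideways in a pattern of frequency $k$ and amplitude $k^{-s}$. Either push averages to zero. However, the first changes the density by a relative amount $k^{1-s}$, and the second acts on the changed density. The mean displacement is therefore of order $k^{1-2s}$, with a sign that depends on how the patterns are aligned.

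In the second phase, the patterns are too faint for their correlation to be detected. In the third, the patterns may even be known. The obstacle is then a much coarser perturbation between the gates, which shifts each streamline by a fraction of a wavelength and so changes the alignment.

### 2.3. An estimator attaining the exponent

Split the data into halves. Since constants do not matter, let each half have size $n$. Put

$$k_0=n^{1/(2s+d-1)},\qquad \sigma(k)=(k^{d-1}/n)^{1/2}.$$

For a small $\delta>0$, let $\mathcal D$ consist of the numbers $2^ik_0$, $i\ge0$, that do not exceed $n^{-\delta}\min\{n^{2/(4s+d-1)},k_0^s\}$. Set

$$K=\max\mathcal D,\qquad R=\max\{n^{-1/2},K^{1-2s}\}.$$

From the first half, form the pilot $\hat u=n^{-1}\sum_iL_{k_0}(\cdot-X_i)V_i$. For an observation in the second half, define

$$f_{k_0}(Z)=L_{k_0}(\cdot-X)V-\hat u,\qquad f_k(Z)=(L_k-L_{k/2})(\cdot-X)V\quad(k>k_0).$$

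To a tuple $\mathbf k=(k_1,\dots,k_r)\in\mathcal D^r$ with largest entry $k$, attach the numbers

$$\operatorname{sd}(\mathbf k)=n^{-1/2}{\prod_i}'\,k\sigma(k_i),\qquad \operatorname{sz}(\mathbf k)=k^{-s}{\prod_i}'\,kk_i^{-s},$$

where the products omit one largest entry. These will bound the standard deviation and the size of a Taylor term.

Let $S(u)=\Pi\rho^u$, where $\Pi$ projects onto the Fourier modes of frequency at most $k_0$. With $m=\lceil2/\delta\rceil$, the estimator is

$$\hat\rho=S(\hat u)+\sum_{r=1}^m\frac1{r!}\sum_{\substack{\mathbf k\in\mathcal D^r\\ \operatorname{sd}(\mathbf k)\le R}}\mathbb U_n\,D^rS(\hat u)\big[f_{k_1}(Z_{i_1}),\dots,f_{k_r}(Z_{i_r})\big]. \tag{2.1}$$

Here $\mathbb U_n$ averages over distinct indices $i_1,\dots,i_r$ in the second half. We replace $\hat\rho$ by zero if $\|\hat\rho\|_*$ exceeds twice the largest $\mathcal X$-norm of a probability measure. This cannot increase the error.

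## 3. Bootstrapping the ensemble flow

In the parametric phase a simpler estimator is available, and the design need not be known.

**Assumption A2.** $X$ has a strictly positive density $p\in C^s(\mathbb T)$.

For a block $B$ of observations, let $\hat\rho^B$ be the ensemble flow of the Nadaraya–Watson field

$$\hat v^B(x)=\frac{\sum_{i\in B}L_k(x-X_i)V_i}{\sum_{i\in B}L_k(x-X_i)}. \tag{3.1}$$

We take $\hat v^B=0$ if the denominator is not everywhere positive.

Fix an integer $m\ge1$, and discard fewer than $2^m$ observations so that $2^m$ divides $n$. For $j=0,\dots,m$, let $\mathcal B_j$ be a partition of the indices into $2^j$ equal blocks. Let $c_0,\dots,c_m$ solve $\sum_jc_j=1$ and $\sum_jc_j2^{jr}=0$ for $r=1,\dots,m$. Using the same $k$ in all blocks, set

$$\tilde\rho_n=\sum_{j=0}^mc_j\,2^{-j}\sum_{B\in\mathcal B_j}\hat\rho^B. \tag{3.2}$$

Let $W_1,\dots,W_n$ be i.i.d. positive weights, independent of the data, with mean one, variance one and all moments finite. The bootstrap version $\tilde\rho_n^\circ$ multiplies the $i$th term of both sums in (3.1) by $W_i$.

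To describe the limit, define a linear map $G(v,x):\mathbb R^d\to C([0,T],\mathcal X)$ by

$$\langle G_t(v,x)e,\varphi\rangle=\int_0^t\rho^v_\tau(x)\;e\cdot\nabla(\varphi\circ\Phi^v_{t-\tau})(x)\,d\tau, \tag{3.3}$$

and put $\psi(Z)=G(v_0,X)\epsilon/p(X)$.

**Theorem 2.** *Suppose A1 and A2 hold, $v_0\in\mathcal V_s$ and $s>(d+3)/4$. Let $k=n^\kappa$, where*

$$\frac1{4s-2}<\kappa<\frac1{d+1},\qquad (m+1)\{1-\kappa(d+1)\}>1.$$

*Then, in $C([0,T],\mathcal X)$,*

$$\sqrt n(\tilde\rho_n-\rho^{v_0})=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_P(1)\ \xrightarrow{d}\ \xi,$$

*where $\xi$ is centered Gaussian with the covariance of $\psi(Z)$. The conditional law of $\sqrt n(\tilde\rho_n^\circ-\tilde\rho_n)$ given the data converges to the law of $\xi$, in probability, in the bounded Lipschitz metric.*

By Theorem 1, the threshold $(d+3)/4$ cannot be lowered, even for a known design. For standard Gaussian errors, $\psi$ is the efficient influence function. Indeed, the submodel $v_0+\tau w$ has score $w(X)\cdot\epsilon$, each coordinate of $\psi$ has this form, and the derivative of the flow is $\int G(v_0,x)w(x)\,dx=E[\psi(Z)\,w(X)\cdot\epsilon]$.

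When $s\le(d+4)/4$, every admissible $k$ has $k^{d+2}/n\to\infty$. Theorem 2 therefore reaches bandwidths at which the noise in the estimated Jacobian diverges. These lie outside both asymptotic regimes of Wei and Panaretos (2018). The upper limit $k^{d+1}\asymp n$ corresponds to the diffusive scaling of Kesten and Papanicolaou (1979), at which noise displaces a trajectory by a full bandwidth.

## 4. Applications

Algorithm 1 turns Theorem 2 into a confidence region. Let $\mathsf N$ be a continuous seminorm on $C([0,T],\mathcal X)$ such that $\mathsf N(\xi)$ is not almost surely zero. Then $\mathsf N(\xi)$ has a continuous distribution function, so the region covers $\rho^{v_0}$ with probability tending to $1-\alpha$.

> **Algorithm 1.** Confidence region for the true ensemble flow.
>
> 1. Solve (1.1) with the field (3.1) on each block, and form $\tilde\rho_n$ by (3.2).
> 2. Repeat with random weights to obtain replicates $\tilde\rho_n^\circ$.
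> 3. Let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\mathsf N(\tilde\rho_n^\circ-\tilde\rho_n)$.
> 4. Return $\{\rho:\mathsf N(\rho-\tilde\rho_n)\le\hat c_\alpha\}$.

### 4.1. Connectivity in tractography

Let $d=3$, let $\rho_0$ describe a seed region, and let $\varphi$ be a smooth weight on a target region. Then $t\mapsto\langle\rho_t^{v_0},\varphi\rangle$ records the weighted share of fibers in the target. Taking $\mathsf N(\rho)=\sup_t|\langle\rho_t,\varphi\rangle|$ gives a simultaneous band for this profile.

The band has width of order $n^{-1/2}$ whenever $s>3/2$. This includes twice differentiable fields, for which the rate for a single fiber is $n^{-1/3}$. For rougher fields, the minimax exponent of the ensemble flow is $(2s-1)/(2s+1)$ down to $s_*=(1+\sqrt{17})/4\approx1.28$, and $s(2s-1)/(2s+2)$ below that.

### 4.2. Heat flows

Suppose now that $V_i=D_0(X_i)+\epsilon_i$ are symmetric matrices, where $D_0$ is a positive definite tensor field. Let $\gamma^D$ solve $\partial_t\gamma=\nabla\cdot(D\nabla\gamma)$ with $\gamma(0)=\rho_0$. Theorem 8 of Wei and Panaretos (2018) concerns the heat flow of a smoothed tensor. Our procedure applies to $\gamma^{D_0}$ itself.

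Define $\tilde\gamma_n$ and $\tilde\gamma_n^\circ$ by (3.1) and (3.2), with the heat flow at time $T$ in place of the ensemble flow. Use the identity tensor for any block whose estimate is undefined or not positive definite. In the next result $s\le1$ is allowed.

**Theorem 3.** *Suppose A1 and A2 hold and $D_0\in C^s$ with $s>d/4$. Let $k=n^\kappa$, where $1/(4s)<\kappa<1/d$ and $(m+1)(1-\kappa d)>1$. Then $\sqrt n\{\tilde\gamma_n-\gamma^{D_0}(T)\}$ converges weakly in $\mathcal X$ to a centered Gaussian element. The conditional law of $\sqrt n(\tilde\gamma_n^\circ-\tilde\gamma_n)$ converges in probability to the same limit.*

## 5. Future work

Theorem 1 leaves a factor $n^{o(1)}$ undetermined. In particular, it does not decide whether the exact root-$n$ rate is attainable at $s=(d+3)/4$. Our tuning parameters depend on $s$, so adaptation is a second question.

Stronger losses, such as the Wasserstein distance, should lead to other exponents. The same may be true when the seed region contains a stagnation point, since noise does not average out along a stationary trajectory.

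## Appendix A: Flows under oscillating perturbations

Fix an integer $m\ge1$ and $\eta\in(0,1/2)$. Put $\beta=(1+\eta)/2$ and $I=[-T,T]$, and let $\|\cdot\|_\beta$ be the norm of $C^\beta(I)$. Constants may depend on $m$, $\eta$ and the fixed quantities of the model. They do not depend on $n$, on the frequencies, or on $v_0\in\mathcal V_s$. All frequencies are assumed to exceed a large constant.

We differentiate flows only at smooth fields and in smooth directions. The derivatives therefore exist and are symmetric multilinear maps by the classical theory. Our task is to bound them.

For a continuous function $A(t,y)$, set

$$[A]=\sup_y\ \sup_{t<t'}\ |t'-t|^{-\beta}\Big|\int_t^{t'}A(\tau,y)\,d\tau\Big|.$$

**Lemma 1.** *If $A$ and $\nabla_yA$ are continuous and $\|y\|_\beta\le1$, then*

$$\Big\|\int_0^{\cdot}A(\tau,y_\tau)f_\tau\,d\tau\Big\|_\beta\le C\big([A]+[\nabla_yA]\big)\|f\|_\beta .$$

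*Proof.* Let $\Lambda=([A]+[\nabla_yA])\|f\|_\beta$ and $\Xi(t,t')=\int_t^{t'}A(\tau,y_t)f_t\,d\tau$. Then $|\Xi(t,t')|\le\Lambda|t'-t|^\beta$. If $t''$ is the midpoint of $[t,t']$,

$$|\Xi(t,t')-\Xi(t,t'')-\Xi(t'',t')|=\Big|\int_{t''}^{t'}\{A(\tau,y_t)f_t-A(\tau,y_{t''})f_{t''}\}\,d\tau\Big|\le C\Lambda|t'-t|^{2\beta}.$$

The sums of $\Xi$ over the dyadic partitions of $[t,t']$ converge to the integral. The $i$th refinement changes the sum by at most $C\Lambda2^{i(1-2\beta)}|t'-t|^{2\beta}$, which is summable in $i$. ∎

Call a smooth field $b$ a *base at frequency $k$* if $\|b-v_0\|_\infty\le C/k$ and $\|\partial^\alpha b\|_\infty\le C_\alpha k^{|\alpha|-1}$ for $|\alpha|\ge1$. Both $v_k$ and, under A2, $L_k*(pv_0)/(L_k*p)$ are bases.

By Grönwall's inequality, $|b(\Phi^b_t(x))|\ge e^{-C|t|}|b(x)|$. We can thus fix $c_0>0$ so that $\mathcal K=\{x:|b(x)|\ge c_0\}$ contains all points within $1/k$ of $\Phi_t^b(\operatorname{supp}\rho_0)$, for $t\in I$. Define a scaled norm and an averaged norm by

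$$|w|_k=\max_{|\alpha|\le m+2}k^{-|\alpha|}\|\partial^\alpha w\|_\infty,\qquad \|w\|_k=\max_{|\alpha|\le m+2}k^{1-|\alpha|}\sup_{x\in\mathcal K}\big[(t,z)\mapsto\partial^\alpha w(\Phi^b_t(x)+z)\big].$$

They satisfy $|ww'|_k\le C|w|_k|w'|_k$ and $\|w\|_k\le Ck|w|_k$.

**Lemma 2.** *There is $c>0$ such that the following holds uniformly in $x\in\mathcal K$. On the ball $\|u-b\|_k<c$, the maps*

$$u\mapsto k\{\Phi^u_\cdot(x)-\Phi^b_\cdot(x)\}\qquad\text{and}\qquad u\mapsto\nabla\Phi^u_\cdot(x)$$

*are bounded in $C^\beta(I)$, the first by one. For $1\le j\le m$, their $j$th derivatives in directions $w_1,\dots,w_j$ have $C^\beta$-norm at most $C\prod_i\|w_i\|_k$.*

*Proof.* Put $\gamma_t=\Phi^b_t(x)$, $w=u-b$ and $y_t=k\{\Phi^u_t(x+y_0/k)-\gamma_t\}$, working with lifts to $\mathbb R^d$. Then

$$y_t=y_0+\int_0^tB(\tau,y_\tau)\,d\tau+\int_0^tA_w(\tau,y_\tau)\,d\tau, \tag{A.1}$$

where $B(t,y)=k\{b(\gamma_t+y/k)-b(\gamma_t)\}$ and $A_w(t,y)=kw(\gamma_t+y/k)$. We have $B(t,0)=0$, and $\nabla_y^iB$ is bounded for each $i\ge1$. Also $[\nabla_y^iA_w]\le C\|w\|_k$ for $i\le m+2$.

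Take $y_0=0$. If $\|y\|_\beta\le1$, Lemma 1 and Grönwall's inequality improve this to $\|y\|_\beta\le C\|w\|_k\le1/2$, provided $c$ is small. The solution depends continuously on the field along the segment from $b$ to $u$, and vanishes at $b$. Hence $\|y\|_\beta\le1/2$ on the whole ball.

The operator $f\mapsto f-\int_0^\cdot\nabla_yB(\tau,y_\tau)f_\tau\,d\tau$ has a bounded inverse on $C^\beta$, again by Grönwall's inequality. By Lemma 1, for small $c$ the same holds for

$$\mathcal Lf=f-\int_0^\cdot\nabla_y(B+A_w)(\tau,y_\tau)f_\tau\,d\tau .$$

Differentiate (A.1) a total of $j\le m+1$ times in $(y_0,w)$, at $y_0=0$. The image under $\mathcal L$ of the resulting derivative of $y$ is a finite sum. One possible term is a constant direction in $y_0$. Each other term is the integral of $\nabla_y^iB$, $\nabla_y^iA_w$ or $\nabla_y^iA_{w'}$, applied to $i\le j$ derivatives of $y$ of lower order, where $w'$ is one of the directions. Every direction appears exactly once in each term.

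Since $C^\beta$ is an algebra, Lemma 1 and induction on $j$ bound the derivative by a constant times the product of the norms of the directions. Finally, $\nabla\Phi^u_t(x)=\partial y_t/\partial y_0$. ∎

Fix $\beta'\in(1/2,\beta)$, and let $\mathcal H=H^{\beta'}([0,T],\mathcal X)$. This is a separable Hilbert space, with continuous embeddings

$$C^{\beta''}([0,T],\mathcal X)\subset\mathcal H\subset C([0,T],\mathcal X)\qquad(\beta''>\beta').$$

Let $\Pi$ project onto the Fourier modes of frequency at most $k'$, for some $k'\le k$. Every probability measure $\mu$ satisfies

$$\|\mu-\Pi\mu\|_{\mathcal X}\le C(k')^{d/2-q}. \tag{A.2}$$

**Lemma 3.** *Let $S(u)=\Pi\rho^u$. Then $DS(u)[w]=\int\Pi G(u,x)w(x)\,dx$. If $\|u-b\|_k<c$ and $0\le j\le m$,*

$$\sup_x\ \sup_{|e|\le1}\big\|D_u^j\,\Pi G(u,x)[w_1,\dots,w_j]\,e\big\|_{C^\beta([0,T],\mathcal X)}\le C\prod_{i=1}^j\|w_i\|_k. \tag{A.3}$$

*Consequently, for $1\le r\le m+1$,*

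$$\|D^rS(u)[w_1,\dots,w_r]\|_{\mathcal H}\le C\|w_1\|_{L^1}\prod_{i=2}^r\|w_i\|_k. \tag{A.4}$$

By symmetry, any one of the directions in (A.4) may be the one measured in $L^1$.

*Proof.* For $C^1$ fields $u,u'$, differentiating $\tau\mapsto\varphi(\Phi^u_{t-\tau}(\Phi^{u'}_\tau(x)))$ gives Duhamel's formula

$$\langle\rho_t^{u'}-\rho_t^u,\varphi\rangle=\int_0^t\!\!\int\rho_\tau^{u'}\,(u'-u)\cdot\nabla(\varphi\circ\Phi^u_{t-\tau})\,dx\,d\tau. \tag{A.5}$$

This yields the expression for $DS$. By Lemma 2, $\rho^u_\tau$ is supported in $\mathcal K$ for every $u$ in the ball, so only $x\in\mathcal K$ matters.

For such $x$, the function $t\mapsto\Pi G_t(u,x)e$ is the convolution in time of

$$\rho_0(\Phi^u_{-t}(x))\det\nabla\Phi^u_{-t}(x)\qquad\text{and}\qquad\Gamma(\Phi^u_t(x))\,\nabla\Phi^u_t(x)\,e.$$

Here $\Gamma(z)e\in\mathcal X$ is the functional $\varphi\mapsto e\cdot\nabla\Pi\varphi(z)$. Since $q>d/2+2$ and $k'\le k$, each $k^{-i}\nabla^i\Gamma$ is bounded and Lipschitz, uniformly in $k$. Write $\Phi^u_t(x)=\gamma_t+y_t/k$. The chain rule and Lemma 2 bound both factors, and their derivatives in $u$, in $C^\beta$. Convolution on $[0,T]$ is a bounded bilinear operation on $C^\beta$, which proves (A.3). Differentiating the expression for $DS$ gives (A.4). ∎

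The next lemma shows why the averaged norm is useful. For sampling noise it gains a factor $l^{-1/2}$ over the bound $\|w\|_k\le Ck|w|_k$.

**Lemma 4.** *Let $f$ be a random smooth function such that*

$$|\partial^\alpha f(x)|\le Cl^{d+|\alpha|}\,Y\,\mathbf 1\{|x-X|\le2/l\},\qquad|\alpha|\le m+3,$$

*where $X$ has a bounded density and $Y\ge0$ has bounded conditional moments of each order given $X$. Let $E_N=(\mathbb P_N-P)f$ be the centered mean of $N$ independent copies. If $l\le k\le n$ and $l^d\le N\le n^2$, then for every $r\ge2$,*

$$\big(E|E_N|_k^r\big)^{1/r}\le C_rn^\eta\Big(\frac{l^d}N\Big)^{1/2},\qquad\big(E\|E_N\|_k^r\big)^{1/r}\le C_rn^\eta\,k\Big(\frac{l^{d-1}}N\Big)^{1/2}.$$

*Proof.* We have $E|l^{-|\alpha|}\partial^\alpha f(x)|^r\le Cl^{d(r-1)}$. Since $l^d\le N$, Rosenthal's inequality bounds the $L^r$-norm of $l^{-|\alpha|}\partial^\alpha E_N(x)$ by $C(l^d/N)^{1/2}$.

For $x\in\mathcal K$, the curve $\Phi^b_t(x)+z$ has speed bounded above and below, and bounded acceleration. So $I$ splits into boundedly many short intervals, on each of which some linear coordinate of the curve increases at a rate bounded below. The curve therefore spends time $O(1/l)$ in any ball of radius $2/l$.

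Let $\Delta=t'-t\ge1/l$ and $J=l^{-|\alpha|}\int_t^{t'}\partial^\alpha f(\Phi_\tau^b(x)+z)\,d\tau$. The time spent within $2/l$ of $X$ during $[t,t']$ is at most $C/l$, and has mean at most $C\Delta l^{-d}$. Thus $E|J|^r\le C\Delta l^{(d-1)(r-1)}$. Rosenthal's inequality and $l^{d-1}/N\le\Delta$ give

$$\big(E|(\mathbb P_N-P)J|^r\big)^{1/r}\le C(\Delta l^{d-1}/N)^{1/2}.$$

After division by their bounds, both families of random variables are Lipschitz in their parameters, with constant $n^C(1+\mathbb P_NY)$. Take a net of polynomial size and use arbitrarily high moments. The bounds then hold for the suprema of the normalized variables, at the cost of a factor $n^{\eta/2}$.

For $\Delta\ge1/l$, use $\Delta^{1/2}\le l^{\eta/2}\Delta^\beta$. For $\Delta<1/l$, use the supremum bound and $l^{1/2}\Delta\le l^{\eta/2}\Delta^\beta$. Since $l\le k\le n$, the lemma follows. ∎

**Lemma 5.** *For $0<s'\le s$,*

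$$\Big|\int(L_k*f-f)g\Big|\le Ck^{-s-s'}\|f\|_{C^s}\|g\|_{C^{s'}}. \tag{A.6}$$

*Under A2, the field $b=L_k*(pv_0)/(L_k*p)$ satisfies $\|\rho^b-\rho^{v_0}\|_*\le Ck^{1-2s}$.*

*Proof.* The Fourier coefficients of $f$ in the shell $2^i\le|j|<2^{i+1}$ have $\ell^2$-norm at most $C2^{-is}\|f\|_{C^s}$, and similarly for $g$. On this shell, the multiplier of $f\mapsto L_k*f-f$ is at most $C\min\{1,(2^i/k)^{2s+1}\}$. Summing over $i$ proves (A.6).

The fields $b$ and $v_0$ are bounded in $C^s$, and hence so are their flows. Thus $\rho_\tau^b$ and $\nabla(\varphi\circ\Phi^{v_0}_{t-\tau})$ are bounded in $C^{s-1}$ when $\|\varphi\|_{H^q}\le1$. Insert

$$b-v_0=\frac{\{L_k*(pv_0)-pv_0\}-v_0\{L_k*p-p\}}{L_k*p} \tag{A.7}$$

into (A.5), and apply (A.6) with $s'=s-1$. ∎

## Appendix B: Proofs of formal statements

### B.1. Proof of Theorem 1: upper bound

Take $\delta$ small enough that $k_0\in\mathcal D$, and put $a=k_0^{-s}=\sigma(k_0)$. The definitions in Section 2.3 give

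$$Ka\le n^{-\delta},\qquad K^{4s+d-1}\le n^2,\qquad K\le k_0^2,\qquad l^{-s}\le a\le\sigma(l)\quad(l\in\mathcal D). \tag{B.1}$$

We first check that every term omitted from (2.1) is small.

**Lemma 6.** *If $\operatorname{sd}(\mathbf k)>R$, then the largest entry $k$ exceeds $k_0$, and $\operatorname{sz}(\mathbf k)\le R$.*

*Proof.* A tuple of length one has $\operatorname{sd}=n^{-1/2}\le R$. By (B.1), $\operatorname{sd}(K,K)\le\operatorname{sz}(K,K)=K^{1-2s}\le R$. If $r\ge2$ and $k^{r-1}\le Kk_0^{r-2}$, then

$$\operatorname{sd}(\mathbf k)\le n^{-1/2}K^{r-1}\sigma(K)\sigma(k_0)^{r-2}=\operatorname{sd}(K,K)(Ka)^{r-2}\le R.$$

An omitted tuple therefore has $r\ge3$, $k>k_0$ and

$$K/k<(K/k_0)^{(r-2)/(r-1)}. \tag{B.2}$$

Let $\vartheta=(d-1)/(2s+d-1)$. Then $l^{-s\vartheta}\sigma(l)^{1-\vartheta}=n^{-(1-\vartheta)/2}=a$ for every $l$, so

$$\operatorname{sz}(\mathbf k)^\vartheta\operatorname{sd}(\mathbf k)^{1-\vartheta}=a^rk^{r-1-s\vartheta}.$$

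For the tuple $(K,K)$, this shows that $a^2K^{1-s\vartheta}\le R$. Hence in general

$$\operatorname{sz}(\mathbf k)^\vartheta\operatorname{sd}(\mathbf k)^{1-\vartheta}\le R\,(Ka)^{r-2}(K/k)^{s\vartheta-(r-1)}.$$

If $s\vartheta\le r-1$, the right side is at most $R$. Otherwise $s>2$, and (B.1) and (B.2) bound it by

$$R\big\{k_0^{1-s}(K/k_0)^{s\vartheta/(r-1)}\big\}^{r-2}\le R\,k_0^{(1-s/2)(r-2)}\le R.$$

Since $\operatorname{sd}(\mathbf k)>R$, it follows that $\operatorname{sz}(\mathbf k)\le R$. ∎

Apply Appendix A with $\eta=\delta/(4m)$ and $k'=k_0$, using the base $v_k$ at each frequency $k\in\mathcal D$. Let $w_l$ be the mean of $f_l(Z)$ given the pilot, so that $\sum_{l\le k}w_l=v_k-\hat u$.

For $l>k_0$, the vanishing moments of $L$ give $\|\partial^\alpha w_l\|_\infty\le Cl^{|\alpha|-s}$. For $l=k_0$ we use Lemma 4 and Markov's inequality. Outside an event of probability $O(1/n)$,

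$$\|w_{k_0}\|_\infty\le n^{2\eta},\qquad\|w_l\|_k\le Cn^{2\eta}kl^{-s}\quad\text{for all }l\le k\text{ in }\mathcal D. \tag{B.3}$$

The truncated estimator is bounded, so the exceptional event adds $O(1/n)$ to the risk. We condition on a pilot satisfying (B.3). Then

$$\|\hat u-v_k\|_k\le Cn^{2\eta}Ka\le Cn^{2\eta-\delta}\to0,$$

and (A.4) holds at $\hat u$ for every $k\in\mathcal D$.

*Bias.* By Lemma 5 with $p=1$ and (A.2), $\|S(v_K)-\rho^{v_0}\|_*\le CR$. Taylor's formula and (A.4) at frequency $K$ give

$$S(v_K)=S(\hat u)+\sum_{r=1}^m\frac1{r!}\sum_{\mathbf k\in\mathcal D^r}D^rS(\hat u)[w_{k_1},\dots,w_{k_r}]+O\big(n^{2\eta+(2\eta-\delta)m}\big)$$

in $\mathcal H$. The remainder is $O(1/n)$.

The conditional mean of (2.1) consists of $S(\hat u)$ and the retained terms. For an omitted tuple, apply (A.4) at its largest frequency $k>k_0$, measuring $w_k$ in $L^1$. By (B.3) and Lemma 6, the term is at most $Cn^{2m\eta}\operatorname{sz}(\mathbf k)\le Cn^{2m\eta}R$.

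*Variance.* Fix a retained tuple with largest entry $k$. Write $f_l=w_l+\bar f_l$ and expand by multilinearity. The centered U-statistic becomes a sum over nonempty sets $A\subset\{1,\dots,r\}$. The term for $A$ has $\bar f_{k_i}$ in the positions $i\in A$, and $w_{k_i}$ elsewhere.

Its summands are orthogonal unless they involve the same set of observations. So its second moment in $\mathcal H$ is at most

$$Cn^{-|A|}\,E\big\|D^rS(\hat u)\big[(\bar f_{k_i}(Z_i))_{i\in A},(w_{k_i})_{i\notin A}\big]\big\|^2_{\mathcal H}, \tag{B.4}$$

where the $Z_i$ are independent.

Choose $j\in A$ with $k_j$ largest. For each $i\in A\setminus\{j\}$, replace $\bar f_{k_i}(Z_i)$ by $N^{-1/2}$ times a sum of $N=n^2$ fresh independent copies. This leaves (B.4) unchanged, because the map is linear in that position and $\mathcal H$ is a Hilbert space.

Since $K^d\le n^2$, Lemma 4 applies to these sums. Use (A.4) at frequency $k$, measuring position $j$ in $L^1$, where $E\|\bar f_{k_j}\|_{L^1}^2\le C$. The square root of (B.4) is then at most

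$$Cn^{2m\eta}\,n^{-1/2}\prod_{i\in A\setminus\{j\}}k\sigma(k_i)\prod_{i\notin A}kk_i^{-s}\le Cn^{2m\eta}\operatorname{sd}(\mathbf k)\le Cn^{2m\eta}R.$$

If $k_j=k$, the first inequality follows from $k_i^{-s}\le\sigma(k_i)$. If $k_j<k$, a largest entry lies outside $A$, and we also use $k^{-s}\le\sigma(k_j)$.

There are $O(\log^mn)$ tuples. The risk is therefore at most

$$Cn^\delta R\le Cn^{-\lambda(s,d)+2s\delta},$$

uniformly over $\mathcal V_s$. As $\delta$ is arbitrarily small, the upper bound follows. ∎

### B.2. Proof of Theorem 1: lower bound

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4), in the following form. Suppose two priors on $\mathcal V_s$ induce laws of the sample at total variation distance at most $1/2$. Suppose also that, under these priors, a functional lies within $o_P(\Delta_n)$ of two deterministic values at distance $\Delta_n$. Then its minimax risk is at least a constant times $\Delta_n$.

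*A family of fields.* Write $x=(x_1,z)$ with $z=(x_2,\dots,x_d)$. After a translation, choose $\ell>0$ such that $\rho_0>0$ on $[-\ell,\ell]^d$ and $6\ell\le\min(T,1/4)$. Let $Q=(-\ell,\ell)^{d-1}$. For $i=1,2,3$, let $g_i\ge0$ be smooth, supported in $(i\ell,(i+1)\ell)$, with integral one. For smooth $f_1,f_2,f_3$ supported in $Q$, consider

$$v(x)=e_1+e_2\sum_{i=1}^3g_i(x_1)f_i(z).$$

From now on $x_3,\dots,x_d$ are parameters, and a prime denotes $\partial/\partial x_2$. A particle crossing the $i$th gate has its coordinate $x_2$ transformed by the time-one map $\Psi_i$ of $\dot x_2=f_i$. Let $\Psi=\Psi_3\circ\Psi_2\circ\Psi_1$.

Take $\varphi(x)=\chi(x_1-5\ell)\tilde\varphi(z)$. Here $\chi\ge0$ is a nonzero smooth function supported in $(-\ell,\ell)$, and $\tilde\varphi$ is smooth, periodic and equal to $x_2$ on $Q$. Every particle in the support of $\varphi$ at time $5\ell$ has crossed all three gates. Therefore

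$$F:=\langle\rho^v_{5\ell}-\rho^{e_1}_{5\ell},\varphi\rangle=\int_Q\pi(z)\{\Psi(z)-x_2\}\,dz,\qquad\pi(z)=\int\rho_0(x_1,z)\chi(x_1)\,dx_1 .$$

The weight $\pi$ is smooth and bounded away from zero on $Q$.

Fix a smooth cutoff $\chi_0\ge0$ supported in $Q$ and equal to one on $Q/2$. Fix also a nonzero smooth $\zeta\ge0$ supported in $(0,1)^{d-1}$. Sums over $j\in\mathbb Z^{d-1}$ below run over the grid cells contained in $Q/2$. All the fields we use lie in $\mathcal V_s$ when the constant $c>0$ is small.

If $|\partial_2^rf_i|\le Ck^{r-s}$ for $r\le2$, Taylor's formula in time gives

$$\Psi_i=x_2+f_i+\tfrac12f_if_i'+O(k^{2-3s}). \tag{B.5}$$

The remainder is $o(k^{1-2s})$ because $s>1$.

*The exponent $1/2$.* Compare $v=e_1$ with the field given by $f_1=f_3=0$ and $f_2=cn^{-1/2}\chi_0$. The Kullback–Leibler divergence is $O(c^2)$, and the values of $F$ differ by order $n^{-1/2}$.

*The exponent $(4s-2)/(4s+d-1)$.* By the previous step we may assume $s<(d+3)/4$. Put $k=n^{2/(4s+d-1)}$, $f_2=0$ and

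$$f_1=ck^{-s}\sum_j\omega_j\zeta'(kz-j),\qquad f_3=ck^{-s}\sum_j\tilde\omega_j\zeta(kz-j).$$

Under the first prior, all $\omega_j$ and $\tilde\omega_j$ are independent random signs. Under the second, the $\omega_j$ are independent signs and $\tilde\omega_j=\omega_j$. By (B.5),

$$\Psi-x_2=f_1+f_3+\tfrac12(f_1f_1'+f_3f_3')+f_1f_3'+o(k^{1-2s}).$$

The linear terms contribute $O_P(k^{-s-(d-1)/2})$ to $F$. This is $o_P(k^{1-2s})$, since $s<(d+1)/2$. The terms $f_if_i'$ contribute $O(k^{-2s})$, by integration by parts. Hence

$$F=c^2k^{1-2s}\Big\{\sum_j\omega_j\tilde\omega_j\int\pi(z)\zeta'(kz-j)^2\,dz+o_P(1)\Big\}.$$

The sum tends to zero in probability under the first prior, and to a positive constant under the second.

Given the design, the data reduce by sufficiency to pairs $Y_j=\mu_j\omega_j+N_j$ and $\tilde Y_j=\tilde\mu_j\tilde\omega_j+\tilde N_j$, with independent standard Gaussian errors. Here $\mu_j^2$ is the sum, over the design points, of the squared coefficient of $\omega_j$ in $v$, and $\tilde\mu_j^2$ is defined likewise.

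For one pair, the likelihood ratio of the second mixture to the first is

$$1+\tanh(\mu_jY_j)\tanh(\tilde\mu_j\tilde Y_j).$$

Since $E\tanh^2(\mu_jY_j)\le\min\{1,\mu_j^2(1+\mu_j^2)\}\le2\mu_j^2$, the $\chi^2$-divergence for this pair is at most $4\mu_j^2\tilde\mu_j^2$. The gates are disjoint, so no design point contributes to both factors. The total Kullback–Leibler divergence is therefore at most

$$4\sum_jE\mu_j^2\tilde\mu_j^2\le Ck^{d-1}\big(c^2nk^{-2s-d+1}\big)^2=Cc^4.$$

For small $c$, Pinsker's inequality gives a lower bound of order $k^{1-2s}$, as required.

*The exponent $s(2s-1)/(2s+d-1)$.* We may assume that this exponent is below $1/2$. Put

$$l=n^{(1+\delta)/(2s+d-1)},\qquad k=l^s,$$

where $\delta>0$ is small enough that $n^{-1/2}=o(k^{1-2s})$. For $\omega_j\in[-1,1]$, let

$$f_1=f_3=f:=ck^{-s}\chi_0(z)\sin(kx_2),\qquad f_2=cl^{-s}\sum_j\omega_j\zeta(lz-j).$$

Only the middle gate is unknown.

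Write $H=\Psi_2$. Let $\mathcal E(\tau,\cdot)$ be the displacement after time $\tau$ under $\dot x_2=\zeta$. It is smooth, and $\mathcal E(\tau,\cdot)=\tau\zeta+O(\tau^2)$ together with all its spatial derivatives. On cell $j$,

$$H-x_2=l^{-1}\mathcal E(c\omega_jl^{1-s},lz-j). \tag{B.6}$$

The phase shift $\Theta=k(H-x_2)$ therefore satisfies

$$\Theta=kf_2+O(l^{1-s}),\qquad|\partial_2^r\Theta|\le C_rl^r.$$

In particular $H'=1+O(l/k)$ and $H''=O(l^2/k)$. Two applications of (B.5) give, uniformly in $\omega$,

$$\Psi=H+H'f+f\circ H+\tfrac12ff'+\tfrac12(ff')\circ H+(f'\circ H)f+o(k^{1-2s}). \tag{B.7}$$

The last product equals

$$\tfrac12c^2k^{1-2s}\chi_0^2\{\sin(2kx_2+\Theta)-\sin\Theta\}+O(k^{-2s}).$$

Consider the part containing $\sin(2kx_2+\Theta)$, and the four terms in (B.7) between $H$ and the last product. Up to $O(k^{-2s})$, each is a sum of functions $e^{\pm ikx_2}$ or $e^{\pm2ikx_2}$, multiplied by compactly supported amplitudes whose $r$th derivatives are $O(l^r)$. After $r$ integrations by parts, their integrals against $\pi$ are $O((l/k)^r)$. Since $l/k=l^{1-s}$ and $r$ is arbitrary, they are negligible. Thus

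$$F=\int\pi\,(H-x_2)\,dz-\tfrac12c^2k^{1-2s}\int\pi\sin(kf_2)\,dz+o(k^{1-2s}). \tag{B.8}$$

The function $\Lambda(\omega)=\int\sin(c\omega\zeta)$ is not a polynomial, because all its odd Taylor coefficients are nonzero. For any fixed odd integer $J$, the Hahn–Banach theorem gives a signed measure on $[-1,1]$ that annihilates the polynomials of degree at most $J$, but not $\Lambda$. Its normalized positive and negative parts are probability measures $\nu_0,\nu_1$. They have equal moments up to order $J$, and $\int\Lambda\,d\nu_0\ne\int\Lambda\,d\nu_1$. Under prior $i$, let the $\omega_j$ be i.i.d. with law $\nu_i$.

The first integral in (B.8) is a sum of independent contributions from the cells. Its variance is $O(l^{-2s-d+1})=O(1/n)$. By (B.6) and Taylor's formula in $\omega_j$, its means under the two priors differ by $O(l^{-(s-1)(J+1)})$. This is $o(k^{1-2s})$ for large $J$.

Under prior $i$, the second integral in (B.8) converges in probability to $(\int_{Q/2}\pi)(\int\Lambda\,d\nu_i)$. So $F$ concentrates near two values separated by order $k^{1-2s}$.

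Given the design, subtract the known part of the field. The data reduce to $Y_j=\mu_j\omega_j+N_j$, where $\mu_j^2$ is at most $Cl^{-2s}$ times the number of design points whose $z$-coordinate lies in cell $j$. Expand the shifted Gaussian density to order $J$ in $L^1$. Since the moments match, the two laws of $Y_j$ are within $C_J\mu_j^{J+1}$ in total variation.

By the usual bounds on binomial moments, the total variation distance for the whole sample is at most

$$Cl^{d-1}\big\{l^{-2s}(1+nl^{1-d})\big\}^{(J+1)/2}=Cl^{d-1}(l^{-2s}+n^{-\delta})^{(J+1)/2}.$$

This tends to zero for large $J$. The minimax risk is therefore at least a positive constant, depending on $\delta$, times

$$k^{1-2s}=n^{-(1+\delta)s(2s-1)/(2s+d-1)}.$$

As $\delta$ is arbitrarily small, Theorem 1 is proved. ∎

### B.3. Proofs of Theorems 2 and 3

Both results follow from a delta method that requires no weak limit for the estimated field.

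**Lemma 7.** *Let $f_n(Z)$ be random smooth functions on $\mathbb T$, with mean $\theta_n$ and $E\|f_n(Z)\|_{L^1}^4\le C$. Put $E_N=(\mathbb P_N-P)f_n$. Let $\|\cdot\|_{(n)}$ be norms dominating the $L^1$-norm, such that for every $r$ and $2^{-m}n\le N\le n$,*

$$E\|E_N\|_{(n)}^r\le C_rn^{-\delta r},\qquad\text{where }(m+1)\delta>1/2.$$

*Let $S_n$ take values in a Hilbert space. Suppose that on a $\|\cdot\|_{(n)}$-ball of fixed radius around $\theta_n$,*

$$\|D^rS_n(\theta)[w_1,\dots,w_r]\|\le C\|w_1\|_{L^1}\prod_{i\ge2}\|w_i\|_{(n)},\qquad1\le r\le m+1. \tag{B.9}$$

*If $\hat\theta^B$ is the mean of $f_n$ over the block $B$, then*

$$\sum_{j=0}^mc_j2^{-j}\sum_{B\in\mathcal B_j}S_n(\hat\theta^B)=S_n(\theta_n)+DS_n(\theta_n)[E_n]+o_P(n^{-1/2}).$$

*Proof.* Put $T_r=D^rS_n(\theta_n)/r!$. For each block, of size $N$ say, Taylor's formula gives

$$S_n(\hat\theta^B)=S_n(\theta_n)+\sum_{r=1}^mT_r[E_N,\dots,E_N]+O_P(n^{-(m+1)\delta}).$$

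The number of blocks is fixed. For each $j$, the linear terms average to $T_1[E_n]$.

Let $r\ge2$. Expand $E\,T_r[E_N,\dots,E_N]$ according to the pattern of equal observation indices. A pattern in which some index appears only once has mean zero. Every other pattern has $i\le r/2$ distinct indices, and contributes $N^{-r}N(N-1)\cdots(N-i+1)$ times a vector that does not depend on $N$. The mean is thus a polynomial in $1/N=2^j/n$, of degree less than $r$ and without constant term. The weights $c_j$ cancel it.

It remains to bound the variance. Replace one observation $Z$ by an independent copy $Z'$, so that $E_N$ becomes $E_N'$. By symmetry and (B.9), $T_r[E_N,\dots,E_N]$ changes by at most

$$CN^{-1}\|f_n(Z)-f_n(Z')\|_{L^1}\big(\|E_N\|_{(n)}+\|E_N'\|_{(n)}\big)^{r-1}.$$

The Efron–Stein inequality, applied in each coordinate of the Hilbert space, and the Cauchy–Schwarz inequality bound the variance by $Cn^{-1-2\delta}$. ∎

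*Proof of Theorem 2.* Take $f_n(Z)=L_k(\cdot-X)(V,1)$. Its mean is $\theta_n=(A_k,p_k)$, where $A_k=L_k*(pv_0)$ and $p_k=L_k*p$. Apply Appendix A with the base $b=A_k/p_k$ and with $k'=k$. Define

$$S_n(\theta_1,\theta_2)=S(\theta_1/\theta_2)\in\mathcal H.$$

For a perturbation $w=(w^{(1)},w^{(2)})$, let

$$\mathcal Jw=\frac{w^{(1)}-bw^{(2)}}{p_k},\qquad\|w\|_{(n)}=\|\mathcal Jw\|_k+k^{1/2}|w|_k.$$

Lemma 4, applied with $l=k$ to $f_n$ and to $\mathcal Jf_n$, gives the moment condition of Lemma 7 with

$$\delta=\tfrac12\{1-\kappa(d+1)\}-\eta.$$

Choose $\eta$ so small that $(m+1)\delta>1/2$.

To verify (B.9), write the field corresponding to $\theta=\theta_n+w$ as

$$u=b+\mathcal Jw-(\mathcal Jw)\frac{w^{(2)}}{p_k+w^{(2)}}.$$

The last term is a smooth function of $w$ near zero in the algebra with norm $|\cdot|_k$, with bounds uniform in $k$, and it vanishes to second order. Moreover $|w|_k\le k^{-1/2}\|w\|_{(n)}$. On the unit ball of $\|\cdot\|_{(n)}$, this term and its derivatives in unit directions are therefore $O(1/k)$ in $|\cdot|_k$, and hence $O(1)$ in $\|\cdot\|_k$.

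It follows that $w\mapsto u$ has bounded derivatives from $\|\cdot\|_{(n)}$ to $\|\cdot\|_k$. In particular, it maps a ball of fixed radius into the ball of Lemma 3. There,

$$DS_n(\theta)[w_1]=\int\Pi G(u,x)\,\frac{w_1^{(1)}(x)-u(x)w_1^{(2)}(x)}{\theta_2(x)}\,dx.$$

The chain rule and (A.3) give (B.9).

By (A.2), the projection $\Pi$ changes both $\tilde\rho_n$ and $\rho^b$ by $O(k^{-2s})$. By Lemma 5, $\|\rho^b-\rho^{v_0}\|_*=O(k^{1-2s})=o(n^{-1/2})$. Lemma 7 now yields

$$\tilde\rho_n-\rho^{v_0}=(\mathbb P_n-P)\psi_n+o_P(n^{-1/2}),\qquad\psi_n(Z)=\int\Pi G(b,x)\,L_k(x-X)\frac{V-b(x)}{p_k(x)}\,dx.$$

The fields $b$ are bounded in $C^s$ and converge uniformly to $v_0$, so they converge in $C^1$. By (3.3), $\Pi G(b,x)\to G(v_0,x)$ in $\|\cdot\|_*$, uniformly in $x$, and the limit is continuous in $x$. By the $C^\beta$ bound (A.3) and interpolation, both statements also hold in $\mathcal H$. Dominated convergence gives $E\|\psi_n(Z)-\psi(Z)\|_{\mathcal H}^2\to0$. Since $P\psi=0$, the stated expansion follows. The central limit theorem in $\mathcal H$ gives the weak limit.

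For the bootstrap, repeat the argument with the i.i.d. observations $(Z_i,W_i)$ and the functions $Wf_n(Z)$. These have the same mean $\theta_n$, and satisfy Lemma 4 with $Y=W(1+|V|)$. The influence function becomes $W\psi(Z)$. Subtracting the two expansions,

$$\sqrt n(\tilde\rho_n^\circ-\tilde\rho_n)=\frac1{\sqrt n}\sum_{i=1}^n(W_i-1)\psi(Z_i)+o_P(1).$$

The $\psi(Z_i)$ are centered and square integrable in a separable Hilbert space. The multipliers $W_i-1$ are centered, with unit variance and all moments finite. By the conditional multiplier central limit theorem (Ledoux and Talagrand, 1991, Chapter 10), the conditional law of the sum converges to that of $\xi$. By Markov's inequality, the remainder is also negligible conditionally, in probability. ∎

*Proof of Theorem 3.* After lowering $s$ slightly, we may assume it is not an integer. We use two Schauder estimates for the equation $\partial_t\gamma=\nabla\cdot(D\nabla\gamma+F)$ on $[0,T]\times\mathbb T$ (Lieberman, 1996, Chapters IV–VI). For $0<a<1$ and $D\in C^a$,

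$$\|\nabla\gamma\|_{C^{a/2,a}}\le C\big(\|F\|_{C^{a/2,a}}+\|\gamma(0)\|_{C^{1+a}}\big). \tag{B.10}$$

For $D\in C^s$ and $F=0$,

$$\sup_t\|\nabla\gamma(t)\|_{C^s}\le C\|\gamma(0)\|_{C^{1+s}}. \tag{B.11}$$

The constants depend on $D$ only through its ellipticity and its Hölder norm.

Write $P^D_t$ for the heat semigroup of $D$. The analogue of (A.5) is

$$\langle\gamma^{D'}(T)-\gamma^D(T),\varphi\rangle=-\int_0^T\!\!\int(D'-D)\nabla P_\tau^{D'}\rho_0\cdot\nabla P^D_{T-\tau}\varphi\,dx\,d\tau. \tag{B.12}$$

Fix a small $a<\min(s,1)$. By (B.10) and a Neumann series, $D\mapsto\nabla P^D_\cdot\varphi$ is analytic from a $C^a$-neighborhood of $D_0$ into $C^{a/2,a}$. The bounds are uniform over $\|\varphi\|_{H^q}\le1$, since $H^q\subset C^{1+s}$.

By (B.12), the derivative of $D\mapsto\gamma^D(T)$ is therefore an integral against an $\mathcal X$-valued kernel. This kernel is continuous in $x$, and its derivatives in $D\in C^a$ are bounded uniformly in $x$. Because $C^a$ is an algebra, (B.9) holds for $S_n(\theta)=\gamma^{\theta_1/\theta_2}(T)$ with $\|\cdot\|_{(n)}=\|\cdot\|_{C^a}$.

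We have $\|w\|_{C^a}\le Ck^a|w|_k$. The first bound of Lemma 4 does not involve a base field, and gives the moment condition of Lemma 7 with $\delta=(1-\kappa d)/2-\kappa a-\eta$. For small $a$ and $\eta$, this satisfies $(m+1)\delta>1/2$.

For the smoothing bias, insert the tensor version of (A.7) into (B.12). By (B.11), we may apply (A.6) with $s'=s$. The bias is thus $O(k^{-2s})=o(n^{-1/2})$.

Finally, the smoothed tensor converges to $D_0$ in $C^a$, so the kernel of the derivative converges uniformly in $x$. The linear term and the bootstrap are then treated as in the proof of Theorem 2, with $\mathcal X$ in place of $\mathcal H$. ∎
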